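# THE NUMBER OF DUAL VARIABLES IN OPERATOR DUALITY FOR VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

In operator duality the multipliers of a problem with $n$ objectives and $m$ perturbation parameters are $n\times m$ matrices, taken from a set $\mathscr L$ fixed in advance. Tran Quoc Chien [1] showed that, for strictly concave problems satisfying the Slater condition, an $m$-dimensional space $\mathscr L$ gives direct duality at all Pareto maximal points. This paper determines the cost of dropping strictness for problems on polyhedra with $j\ge1$ concave analytic objectives and $s=n-j\ge1$ affine ones. The least dimension of a convex set $\mathscr L$ serving all such problems is exactly $jm+m\#s$, where $m\#s$ is the least $r$ admitting a nonsingular bilinear map $R^m\times R^s\to R^r$. The lower bound holds already for Lagrange duals of concave quadratic programs satisfying the Slater condition. For unions of $t$ convex sets we give upper and lower bounds which coincide whenever $m\le9$.

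## 0. INTRODUCTION

Throughout, $Y=R^n$, $Q=R^m$ with $m\ge1$, and $X$ is a real linear space of finite dimension. In $Y$ we use the Pareto order: $y\leqq y'$ is meant coordinatewise, and $y<y'$ means $y\leqq y'$, $y\ne y'$. The unit vectors of $Y$ are $e_1,\dots,e_n$. An operator $l\in\mathscr L(Q,Y)$ is a matrix with rows $l_1,\dots,l_n\in Q^*$, and $w\circ l=\sum w_il_i$ for $w\in R^n$. The dimension of a set is that of its affine hull, unless stated otherwise.

Let $\Phi:X\times Q\to Y\cup\{-\infty\}$ and $f(x)=\Phi(x,0)$. We study the problem

(P) $$\operatorname{Max}f(X)$$

of finding the finite Pareto maximal values of $f$. As in [1], put
$$\nu(l)=\{y\in Y:\ y<\Phi(x,q)+l(q)\text{ for no }(x,q)\in X\times Q\}.$$
Every set $\mathscr L\subset\mathscr L(Q,Y)$ determines an operator dual

(D) $$\operatorname{Min}\nu(\mathscr L),\qquad \nu(\mathscr L)=\bigcup_{l\in\mathscr L}\nu(l).$$

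We call $l$ a *multiplier* at $y_*\in\operatorname{Max}f(X)$ if $y_*\in\nu(l)$. Taking $q=0$ shows that no $y\in\nu(\mathscr L)$ satisfies $y<y_*$. Hence $y_*\in\operatorname{Min}\nu(\mathscr L)$ if and only if $\mathscr L$ contains a multiplier at $y_*$.

**0.1. Definition.** Let $0\le j\le n$ and $s=n-j$. The class $\mathscr P_j$ consists of the problems in which $\Phi=F$ on a convex polyhedron $D\subset X\times Q$ and $\Phi=-\infty$ elsewhere, where $F_1,\dots,F_j$ are concave and real analytic on $X\times Q$, and $F_{j+1},\dots,F_n$ are affine. The space $X$ may vary with the problem. A set $\mathscr L$ is *$j$-sufficient* if
$$\operatorname{Max}f(X)\subset\operatorname{Min}\nu(\mathscr L)$$
for every problem of $\mathscr P_j$.

The class $\mathscr P_1$ contains, for instance, the linearly constrained programs with one concave quadratic criterion and several linear ones.

Duality theorems for convex vector problems usually concern properly or weakly efficient points (see [2, 3]). There one weight vector, and hence a multiplier of rank at most one, is enough. The theory of [1] leaves $\mathscr L$ free, subject to a completeness condition. Theorems 2.9, 2.11 and 2.15 of [1] show that, for concave problems with the Slater condition, the $m$-dimensional space of matrices with equal rows serves all maximal points supported by a strictly positive weight. It serves all maximal points if $\Phi$ is strictly concave. The remaining points can be described by several successive weights [4, 5], but we know of no earlier lower bound on the set of multipliers that they require.

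In Section 1 we find a completeness condition which is necessary as well as sufficient for $\mathscr P_j$. In Section 2 we deduce that, for $j,s\ge1$, the least dimension of a $j$-sufficient set is
$$jm+m\#s .$$
Thus each nonlinear objective costs $m$ dual variables, and the affine objectives together cost $m\#s$. In particular, with one nonlinear objective, $2m$ variables suffice exactly when $n-1$ does not exceed the Radon–Hurwitz number of $m$. The numbers $m\#s$ are classical [6] and are not known for all $m,s$. Section 3 treats unions of convex sets and smooth parametrizations. Section 4 carries the bounds over to Lagrange and Fenchel duals and shows that analyticity cannot be replaced by smoothness.

Several tools are borrowed. Lemma 1.3 combines the successive weights of [4, 5] with the faithful convexity of analytic functions [7]. Transitive spaces of matrices are studied, over the complex field, in [8]. Section 3 combines Stiefel's method for bilinear maps (see [6, Chapter 12]) with the cup-length argument of Lusternik–Schnirelmann theory.

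## 1. COMPLETENESS

**1.1. Definition.** A *$j$-chain* is a sequence $w^1,\dots,w^k\in R^n_+$ whose sum is strictly positive in every coordinate, together with indices $i_1,\dots,i_k$ (the *pivots*) such that
$$w^r_{i_r}>0,\qquad w^r_{i_a}=0\quad(r<a),\qquad i_1,\dots,i_{k-1}\le j .$$

The pivots are distinct and the matrix $(w^r_{i_a})$ is triangular and invertible. So the vectors of a chain are linearly independent. We write $V$ for their span, and $W=V^\perp\subset Y$.

**1.2. Chain Completeness Condition:** for every $j$-chain,
$$\{(w^1\circ l,\dots,w^k\circ l):\ l\in\mathscr L\}=(Q^*)^k. \tag{$C_j$}$$

We write $(C_j')$ for the weaker requirement that, for every $j$-chain, the set on the left has an interior point.

**1.3. Lemma.** Let a problem of $\mathscr P_j$ and a point $y_*\in\operatorname{Max}f(X)$ be given. There are a $j$-chain and $q_1^*,\dots,q_k^*\in Q^*$ such that every $l$ with $w^r\circ l=q_r^*$ for $r=1,\dots,k$ is a multiplier at $y_*$.

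Proof. Write $z=(x,q)$ and $Pz=q$. After translations in $X$ and $Y$ we have $0\in D$ and $y_*=F(0)=0$. Let $G$ be the derivative of $F$ at $0$. Concavity gives $F\leqq G$. The set
$$Z_i=\{z:\ F_i(z)=G_iz\}$$
is convex, since it consists of the maximizers of $F_i-G_i$. If $z\in Z_i$, the analytic function $\tau\mapsto(F_i-G_i)(\tau z)$ vanishes on $[0,1]$ and hence on $R$. So $Z_i$ is a linear subspace. For $i>j$ it is the whole space.

We construct pairs $(w^r,q_r^*)$ and polyhedra $D=D_0\supset D_1\supset\cdots$ containing $0$, such that $D_r\subset Z_i$ whenever $w^r_i>0$. At step $r$ put
$$U_r=\{i:\ w^a_i=0\text{ for all }a<r\},\qquad J_r=\{i:\ D_{r-1}\not\subset Z_i\}.$$
Then $J_r\subset U_r\cap\{1,\dots,j\}$. Stop if $U_r=\emptyset$. Otherwise let $T$ be the cone generated by $D_{r-1}$. It is polyhedral.

Suppose first that $J_r\ne\emptyset$. No $z\in T$ satisfies
$$Pz=0,\qquad G_iz>0\ \ (i\in J_r),\qquad G_iz\ge0\ \ (i\notin J_r).$$
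Indeed, for such a $z$ and small $\varepsilon>0$ we would have $\varepsilon z\in D_{r-1}$ and $F(\varepsilon z)>0$, against the maximality of $0$. Motzkin's theorem of the alternative [9, Chapter 2] gives $w^r\geqq0$ and $q^*_r$ with
$$\langle w^r,Gz\rangle+\langle q_r^*,Pz\rangle\le0\qquad\forall z\in T, \tag{1.3.1}$$
where $w^r_{i_r}>0$ for some $i_r\in J_r$.

If $J_r=\emptyset$, then $F=G$ on $D_{r-1}$, so no $z\in T$ satisfies $Pz=0$ and $Gz>0$. Tucker's theorem of the alternative [9, Chapter 2] gives (1.3.1) with all coordinates of $w^r$ positive. In this case we take any $i_r\in U_r$, and the step is the last one.

In both cases $F\leqq G$ implies
$$\langle w^r,F(z)\rangle+\langle q_r^*,Pz\rangle\le0\qquad\forall z\in D_{r-1}. \tag{1.3.2}$$
Let $D_r$ be the set of $z\in D_{r-1}$ giving equality in (1.3.2). Equality holds exactly when it holds in (1.3.1) and $z\in Z_i$ for all $i$ with $w^r_i>0$. So $D_r$ is a polyhedron with the required properties.

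The sets $U_r$ decrease strictly. Hence the construction ends, after $k$ steps say, and it produces a $j$-chain.

Now let $w^r\circ l=q_r^*$ for all $r$, and suppose that $y=F(z)+l(Pz)\geqq0$ for some $z\in D$. If $z\in D_{r-1}$, then (1.3.2) gives $0\le\langle w^r,y\rangle\le0$, and so $z\in D_r$. By induction $\langle w^r,y\rangle=0$ for every $r$. Since $\sum w^r$ is strictly positive, $y=0$. Thus $0\in\nu(l)$. ∎

For the converse we attach to each $j$-chain the space $X_0=R^{k-1}\times W$, of dimension $n-1$, and the map
$$h(\xi,u)=u+\sum_{r=1}^{k-1}\bigl(\xi_r\,e_{i_{r+1}}-\xi_r^2\,e_{i_r}\bigr).$$
Its first $j$ components are concave polynomials of degree at most two, and the others are linear.

**1.4. Lemma.** (a) If $h(x)\geqq0$, then $x=0$.

(b) If $b\in Y\setminus W$, then every neighbourhood of $0$ in $X_0\times R$ contains a point $(x,\tau)$ with $h(x)+\tau b>0$.

Proof. (a) Suppose that $r<k$ and $\xi_1=\dots=\xi_{r-1}=0$. Then
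$$0\le\langle w^r,h(\xi,u)\rangle=-\xi_r^2w^r_{i_r},$$
so $\xi_r=0$. Hence $\xi=0$ and $u\geqq0$. As $u$ is orthogonal to the strictly positive vector $\sum w^r$, it vanishes.

(b) Since $(w^r_{i_a})$ is invertible, $b=u_0+\sum_a\delta_ae_{i_a}$ with $u_0\in W$. Let $r$ be the least index with $\delta_r\ne0$. The statement is the same for $b$ and $-b$, so assume $\delta_r>0$. Take $C>\max|\delta_a|$ and $\tau>0$, and put
$$u=-\tau u_0,\qquad \xi_a=0\ \ (a<r),\qquad \xi_a=C\tau\ \ (r\le a<k).$$
With the convention $\xi_0=\xi_k=0$,
$$h(\xi,u)+\tau b=\sum_{a=1}^k(\xi_{a-1}-\xi_a^2+\tau\delta_a)\,e_{i_a}.$$
The coefficient is $0$ for $a<r$. It is at least $\tau\delta_r-C^2\tau^2$ for $a=r$, and at least $\tau(C+\delta_a)-C^2\tau^2$ for $a>r$. The last two expressions are positive for small $\tau$. ∎

Fix a polytope $A_0\subset X_0$ with $0$ in its interior. For $B\in\mathscr L(Q,Y)$ define the *test problem*
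$$\Phi(x,q)=h(x)-B(q),\qquad D=A_0\times[-1,1]^m. \tag{1.4.1}$$
It belongs to $\mathscr P_j$ and satisfies the Slater condition of [1], since $0$ is interior to the projection of $D$ on $Q$.

**1.5. Lemma.** In a test problem $0\in\operatorname{Max}f(X)$, and $l$ is a multiplier at $0$ if and only if $w^r\circ l=w^r\circ B$ for all $r$.

Proof. Maximality follows from Lemma 1.4 (a). The equalities mean that $(l-B)Q\subset W$. If they hold, every vector $h(x)+(l-B)q$ is a value of $h$, so none of them is $>0$. If they fail, apply Lemma 1.4 (b) to a vector $b=(l-B)q\notin W$. ∎

The vector $(w^1\circ B,\dots,w^k\circ B)$ can be any element of $(Q^*)^k$. So Lemmas 1.3 and 1.5 prove the following.

**1.6. Theorem.** (Direct Duality.) A set $\mathscr L\subset\mathscr L(Q,Y)$ is $j$-sufficient if and only if it satisfies $(C_j)$. This condition is necessary even if only the test problems are considered.

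**1.7. Remark.** A $0$-chain is a single strictly positive vector. Hence the matrices with equal rows form a $0$-sufficient space, and its dimension $m$ is the least possible. At the other end, $e_1,\dots,e_n$ is an $(n-1)$-chain. So for $j\ge n-1$ no proper subset of $\mathscr L(Q,Y)$ is $j$-sufficient.

## 2. DIMENSION OF THE DUAL

From now on $1\le j\le n-1$. We identify $R^s$ with the vectors of $R^n$ whose first $j$ coordinates vanish.

**2.1. Definition.** A bilinear map $\beta:R^m\times R^s\to R^r$ is *nonsingular* if $\beta(q,v)=0$ implies $q=0$ or $v=0$. The least $r$ for which such a map exists is denoted by $m\#s$. A set $\mathscr S$ of $s\times m$ matrices is *transitive* if
$$\{v\circ S:\ S\in\mathscr S\}=Q^*\qquad\forall v\in R^s\setminus\{0\}.$$

**2.2. Lemma.** The least dimension of a transitive linear space of $s\times m$ matrices is $m\#s$.

Proof. Every bilinear map into $R^r$ has the form $\beta(q,v)=(\langle v,S_1q\rangle,\dots,\langle v,S_rq\rangle)$. It is nonsingular exactly when $v\circ S_1,\dots,v\circ S_r$ span $Q^*$ for each $v\ne0$. This says that the span of $S_1,\dots,S_r$ is transitive. ∎

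**2.3. Lemma.** Let $\mathscr S$ be a transitive set. The set $\mathscr L$ of all $n\times m$ matrices whose last $s$ rows form a member of $\mathscr S$ satisfies $(C_j)$.

Proof. Take a $j$-chain and a linear map $\psi:V\to Q^*$. We need $l\in\mathscr L$ with $w\circ l=\psi(w)$ on $V$. Write $w=(w',w'')\in R^j\times R^s$.

The pivots $i_1,\dots,i_{k-1}$ do not exceed $j$, so $(w^1)',\dots,(w^{k-1})'$ are linearly independent. Hence $V_0=\{w\in V:\ w'=0\}$ has dimension at most one. By transitivity there is $S\in\mathscr S$ with $w''\circ S=\psi(w)$ on $V_0$.

The linear map $w\mapsto\psi(w)-w''\circ S$ vanishes on $V_0$. It therefore has the form $w\mapsto w'\circ M$ for some $j\times m$ matrix $M$. Take for $l$ the matrix with $M$ as its first $j$ rows and $S$ as its last $s$ rows. ∎

The lower bounds come from one family of chains. Put $p=e_j+e_{j+1}+\dots+e_n$ and
$$V(v)=\operatorname{span}\{e_1,\dots,e_{j-1},p,v\},\qquad v\in R^s\setminus\{0\}.$$

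**2.4. Lemma.** Each $V(v)$ is spanned by a $j$-chain. Consequently, if $\mathscr L$ satisfies $(C'_j)$, its image under
$$T_v:\ l\mapsto(l_1,\dots,l_{j-1},\,p\circ l,\,v\circ l)\in(Q^*)^{j+1}$$
has an interior point for every $v\ne0$.

Proof. Replacing $v$ by a nonzero multiple, we may assume that its largest coordinate is $v_i=1$. Here $i>j$. Then
$$e_1,\ \dots,\ e_{j-1},\ p-v,\ p$$
is a $j$-chain with pivots $1,\dots,j-1,j,i$. The second assertion follows by a change of basis in $V(v)$. ∎

**2.5. Theorem.** (Number of Dual Variables.) Let $1\le j\le n-1$ and $s=n-j$. Every set satisfying $(C_j')$, and in particular every $j$-sufficient set, has dimension at least
$$N_1=jm+m\#s .$$
There is a $j$-sufficient linear space of dimension $N_1$.

Proof. The space is supplied by Lemmas 2.2 and 2.3 and Theorem 1.6.

Let $\mathscr L$ satisfy $(C'_j)$, and let $\mathscr E$ be the linear space parallel to its affine hull. By Lemma 2.4, $T_v(\mathscr E)=(Q^*)^{j+1}$ for every $v\ne0$. The first $j$ components of $T_v$ do not depend on $v$, and they map $\mathscr E$ onto $(Q^*)^j$. Hence
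$$\mathscr E'=\{l\in\mathscr E:\ l_1=\dots=l_{j-1}=0,\ p\circ l=0\}$$
has dimension $\dim\mathscr E-jm$. Moreover, $l\mapsto v\circ l$ maps $\mathscr E'$ onto $Q^*$ for every $v\ne0$. So the last $s$ rows of the members of $\mathscr E'$ form a transitive linear space. Lemma 2.2 gives $\dim\mathscr E'\ge m\#s$. ∎

To evaluate $N_1$ we recall some facts from [6, Chapter 12]. If $m$ is an odd multiple of $2^{4a+b}$ with $0\le b\le3$, its *Radon–Hurwitz number* is $\rho(m)=8a+2^b$. The *Hopf–Stiefel number* $H(m,s)$ is the least $r$ with $(\alpha+\beta)^r=0$ in $\mathbb F_2[\alpha,\beta]/(\alpha^s,\beta^m)$. Then:

(i) $\max(m,s)\le H(m,s)\le m\#s\le m+s-1$;

(ii) $m\#s=H(m,s)$ if $\min(m,s)\le9$;

(iii) $m\#s=m$ if and only if $s\le\rho(m)$ (Hurwitz, Radon and Adams [10]).

**2.6. Corollary.** Let $1\le j\le n-1$. A $j$-sufficient set of dimension $(j+1)m$ exists if and only if $n-j\le\rho(m)$. In particular, for $n=m+1$, a $1$-sufficient set of dimension $2m$ exists only for $m=1,2,4,8$.

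For one nonlinear and $m$ affine objectives the first values are as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $N_1$ | 2 | 4 | 7 | 8 | 13 | 14 | 15 | 16 | 25 |
| $nm$ | 2 | 6 | 12 | 20 | 30 | 42 | 56 | 72 | 90 |

**2.7. Remark.** Every nonsingular bilinear map yields an explicit dual. For $j=1$, $n=3$, $m=2$, complex multiplication gives the optimal space of matrices with rows $(a,b)$, $(c,d)$, $(-d,c)$. Multiplication of polynomials gives, for all $j,s,m$, the $j$-sufficient space of matrices whose last $s$ rows form a Hankel matrix. Its dimension is $(j+1)m+s-1$.

## 3. NONCONVEX DUALS

A dual may be split into several convex pieces, each with few variables. Let $N_t$ be the least $N$ such that some union of $t$ convex sets, each of dimension at most $N$, is $j$-sufficient. For $t=1$ this agrees with Theorem 2.5.

**3.1. Lemma.** For $\sigma\ge1$,
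$$H(m,\sigma)=m+\max\Bigl\{i:\ 0\le i<\sigma,\ \binom{m+i-1}{i}\text{ is odd}\Bigr\}.$$

Proof. Put $\omega=\alpha+\beta$ and work with coefficients in $\mathbb F_2[\alpha]/(\alpha^\sigma)$. The polynomial $\omega^r$ is divisible by $\beta^m=(\omega+\alpha)^m$ exactly when the Laurent polynomial
$$\omega^r(\omega+\alpha)^{-m}=\sum_{i<\sigma}\binom{m+i-1}{i}\alpha^i\omega^{r-m-i}$$
contains no negative power of $\omega$. ∎

**3.2. Theorem.** (Pieces and Variables.) Let $1\le j\le n-1$, $t\ge1$ and $\sigma=\lceil s/t\rceil$. Then
$$jm+H(m,\sigma)\ \le\ N_t\ \le\ jm+m\#\sigma .$$
The lower bound needs only $(C'_j)$. The two bounds are equal if $\min(m,\sigma)\le9$.

Proof. Divide the $s$ rows into at most $t$ blocks of at most $\sigma$ rows. For each block take a transitive linear space of dimension at most $m\#\sigma$ on that block, and extend its members by zero rows. A vector $v\ne0$ is nonzero on some block, so the union of these spaces is transitive. Lemma 2.3 and Theorem 1.6 give the upper bound.

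Now let a union of $t$ nonempty convex sets of dimension at most $N$ satisfy $(C'_j)$. Let $\mathscr E_1,\dots,\mathscr E_t$ be the linear spaces parallel to their affine hulls.

The space $V(v)$ depends only on the point $[v]$ of the projective space $\Pi=RP^{s-1}$. These spaces form a vector bundle, the sum of a trivial bundle of rank $j$ and the tautological line bundle $\gamma$. So the bundle $\eta$ with fibres $\operatorname{Hom}(V(v),Q^*)$ is isomorphic to the sum of a trivial bundle of rank $jm$ and $m$ copies of $\gamma$. Its total Stiefel–Whitney class is $(1+\alpha)^m$, where $H^*(\Pi;\mathbb F_2)=\mathbb F_2[\alpha]/(\alpha^s)$.

Each $l$ defines a section of $\eta$, namely $w\mapsto w\circ l$. Let $O_a\subset\Pi$ be the open set over which the sections from $\mathscr E_a$ fill the fibre. A finite union of proper affine subspaces has no interior point. By Lemma 2.4, therefore, $O_1,\dots,O_t$ cover $\Pi$.

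Suppose that $\alpha^{\sigma-1}$ restricts to zero on every $O_a$. Then it lifts to each $H^*(\Pi,O_a;\mathbb F_2)$, and the product of the lifts lies in $H^*(\Pi,\Pi;\mathbb F_2)=0$. This gives $\alpha^{t(\sigma-1)}=0$, which is false because $t(\sigma-1)<s$. Hence for some $a$ all the classes $1,\alpha,\dots,\alpha^{\sigma-1}$ are nonzero on $O_a$.

Over this $O_a$ the trivial bundle with fibre $\mathscr E_a$ maps onto $\eta$. The kernel is a bundle of rank at most $N-(j+1)m$, with total Stiefel–Whitney class
$$(1+\alpha)^{-m}=\sum_i\binom{m+i-1}{i}\alpha^i .$$
Stiefel–Whitney classes vanish in degrees above the rank. Thus $i\le N-(j+1)m$ whenever $i<\sigma$ and the binomial coefficient is odd. Lemma 3.1 gives $N\ge jm+H(m,\sigma)$. The last assertion is fact (ii). ∎

By Lemma 2.4 every set satisfying $(C'_j)$ has Hausdorff dimension at least $(j+1)m$. The next theorem counts the pieces needed to reach this dimension.

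**3.3. Theorem.** Let $1\le j\le n-1$, and let $t_0$ be the least $t$ with $N_t=(j+1)m$. Then
$$\frac{s}{\rho(m)+2}\le t_0\le\Bigl\lceil\frac{s}{\rho(m)}\Bigr\rceil .$$
If $16$ does not divide $m$, then $t_0=\lceil s/\rho(m)\rceil$. The lower bounds need only $(C'_j)$.

Proof. The upper bound follows from Theorem 3.2 and fact (iii).

Let $m$ be an odd multiple of $2^c$, and consider $t$ pieces of dimension at most $(j+1)m$ whose union satisfies $(C'_j)$. Modulo $2$, the series $(1+\alpha)^{-m}$ begins with $1+\alpha^{2^c}$. So Lemma 3.1 and Theorem 3.2 give $\lceil s/t\rceil\le2^c$. For $c\le3$ we have $2^c=\rho(m)$, which proves the exact formula.

For general $c$, note that the kernels in the preceding proof now have rank zero. So $\eta$ is trivial over each $O_a$. Put $\lambda=[\gamma]-1\in KO(\Pi)$. Then $m\lambda$ restricts to zero on each $O_a$. A sufficiently fine triangulation lets us shrink the $O_a$ to subcomplexes which still cover $\Pi$. The same argument with relative products then gives $(m\lambda)^t=0$.

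By [10, Theorem 7.4], $\lambda^2=-2\lambda$ and $\lambda$ has order $2^\varphi$, where $\varphi$ counts the integers $0<i<s$ congruent to $0,1,2$ or $4$ modulo $8$. In particular $\varphi\ge s/2-1$. From $m^t2^{t-1}\lambda=0$ we get $ct+t-1\ge\varphi$, and so $(2c+2)t\ge s$. Finally, $2c\le\rho(m)$. ∎

A nonlinear parametrization of the multipliers saves nothing if the dual solutions are to scale with the data.

**3.4. Proposition.** Let $1\le j\le n-1$, and let $\Lambda:R^N\to\mathscr L(Q,Y)$ be differentiable at $0$ with $\Lambda(0)=0$. Suppose that, for each test problem $\Phi$ and all small $\varepsilon>0$, the problem $\Phi(x,\varepsilon q)$ has a multiplier $\Lambda(z_\varepsilon)$ at $0$, with $|z_\varepsilon|=O(\varepsilon)$. Then $N\ge jm+m\#s$.

Proof. The operator $\Lambda(z_\varepsilon)/\varepsilon$ is a multiplier for $\Phi$. By Lemma 1.5,
$$w^r\circ\Lambda(z_\varepsilon)/\varepsilon=w^r\circ B\qquad\text{for all }r .$$
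Along some sequence $\varepsilon\to0$ the points $z_\varepsilon/\varepsilon$ converge to a point $z$. Then $w^r\circ(\Lambda'(0)z)=w^r\circ B$. Thus the range of $\Lambda'(0)$ satisfies $(C_j)$, and Theorem 2.5 applies. ∎

## 4. EXAMPLES

**4.1. Example 1.** Lagrange dualization.

Consider
$$\operatorname{Max}\{f(x):\ x\in A,\ g(x)\geqq0\},$$
where $A$ is a polyhedron, $g:X\to R^m$ is affine, the first $j$ components of $f$ are concave and analytic, and the others are affine. The perturbation of [1, 2.16] is $\Phi(x,q)=f(x)$ on $\{x\in A,\ q\leqq g(x)\}$. It belongs to $\mathscr P_j$, so all our upper bounds apply.

**4.1.1. Theorem.** The lower bounds of Theorems 2.5, 3.2 and 3.3 remain true if direct duality is required only for those Lagrange problems in which $A$ is a polytope, $f$ has degree at most two, and all coordinates of $g(x_0)$ are positive for some $x_0\in A$.

Proof. Take a $j$-chain and a matrix $B$ with nonnegative entries. In the variables $(x,z)\in A=A_0\times[-1,1]^m$ put
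$$f(x,z)=h(x)-Bz,\qquad g(x,z)=z .$$
This problem has the stated properties. If $z\geqq0$ and $f(x,z)\geqq0$, then $h(x)\geqq Bz\geqq0$. Lemma 1.4 (a) gives $h(x)=0$, and hence $f(x,z)=0$. So $0$ is a maximal value.

Let $l$ be a multiplier at $0$. Taking $q=z$, we see that $h(x)+(l-B)z>0$ holds nowhere on $A$. By Lemma 1.5, $w^r\circ l=w^r\circ B$ for all $r$. The nonnegative matrices have interior points, and the linear map $B\mapsto(w^r\circ B)_{r\le k}$ is onto. Hence $(C'_j)$ is necessary, and this is all that the lower bounds use. ∎

**4.2. Example 2.** Fenchel dualization.

Let $K\ge2$, and consider the maximization of $f_1+\dots+f_K$ on the intersection of polyhedra $S_1,\dots,S_K\subset X=R^d$. Each $f_a$ has $j$ concave analytic components followed by $s$ affine ones. The dual variables of [1, 2.17] are operators $l^1,\dots,l^K\in\mathscr L(X,Y)$ with sum zero. Eliminating $l^1$, we obtain the operator dual for
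$$Q=X^{K-1},\qquad \Phi(x,q)=f_1(x)+\sum_{a=2}^Kf_a(x+q_a),$$
with domain $\{x\in S_1,\ x+q_a\in S_a\ (a\ge2)\}$. This problem belongs to $\mathscr P_j$ with $m=(K-1)d$.

**4.2.1. Theorem.** If $d\ge n-1$, then Theorems 1.6, 2.5, 3.2 and 3.3 remain true, with $m=(K-1)d$, when direct duality is required only for these Fenchel problems.

Proof. Only the necessity of $(C_j)$ needs proof. Given a $j$-chain, regard $h$ as a function on $R^d$ depending on $n-1$ coordinates. For $B=(B^2,\dots,B^K)\in\mathscr L(Q,Y)$ put
$$S_1=\dots=S_K=X,\qquad f_1=h+\sum_{a\ge2}B^a,\qquad f_a=-B^a\quad(a\ge2).$$
Then $\Phi(x,q)=h(x)-B(q)$, and the proof of Lemma 1.5 applies. ∎

**4.3. Example 3.** One smooth nonlinear objective.

Let $n\ge2$. The map attached to the chain $e_1,\dots,e_n$ is
$$h(\xi)=(-\xi_1^2,\ \xi_1-\xi_2^2,\ \dots,\ \xi_{n-2}-\xi_{n-1}^2,\ \xi_{n-1}),$$
and here $W=\{0\}$. Let $\theta:R\to[0,\infty)$ be convex, nondecreasing and of class $C^\infty$, with zero set $(-\infty,0]$. Define
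$$\tilde h(\xi,u_2,\dots,u_n)=\Bigl(-\xi_1^2-\sum_{i=2}^n\theta\bigl(u_i-h_i(\xi)\bigr),\ u_2,\ \dots,\ u_n\Bigr).$$
The first component is concave and of class $C^\infty$, and the others are linear.

If $\tilde h(\xi,u)\geqq0$, then $\xi_1=0$ and $0\le u_i\le h_i(\xi)$ for $i\ge2$. Lemma 1.4 (a) then gives $\xi=0$, and so $u=0$. Also, $\tilde h$ takes every value of $h$, since $\tilde h(\xi,h_2(\xi),\dots,h_n(\xi))=h(\xi)$.

Consider $\Phi(x,q)=\tilde h(x)-B(q)$ with $B$ arbitrary. By the first property, $0$ is a maximal value and $B$ is a multiplier at $0$. By the second property and Lemma 1.4 (b), there is no other multiplier. So if the single nonlinear objective is merely $C^\infty$, no matrix can be removed from $\mathscr L(Q,Y)$ without losing direct duality for some problem that had it.

## REFERENCES

[1] Tran Quoc Chien: Perturbation theory of duality in vector optimization via the abstract duality scheme. Kybernetika *23* (1987), 1, 67–81.

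[2] T. Tanino and Y. Sawaragi: Duality theory in multiobjective programming. J. Optim. Theory Appl. *27* (1979), 509–529.

[3] S. Brumelle: Duality for multiple objective convex programs. Math. Oper. Res. *6* (1981), 2, 159–172.

[4] J. E. Martínez-Legaz: Lexicographical order and duality in multiobjective programming. European J. Oper. Res. *33* (1988), 342–348.

[5] Y.-K. Che, J. Kim, F. Kojima and C. T. Ryan: "Near" weighted utilitarian characterizations of Pareto optima. arXiv:2008.10819.

[6] D. B. Shapiro: Compositions of Quadratic Forms. De Gruyter, Berlin 2000.

[7] R. T. Rockafellar: Ordinary convex programs without a duality gap. J. Optim. Theory Appl. *7* (1971), 143–148.

[8] K. R. Davidson, L. W. Marcoux and H. Radjavi: Transitive spaces of operators. Integral Equations Operator Theory *61* (2008), 187–210.

[9] O. L. Mangasarian: Nonlinear Programming. McGraw-Hill, New York 1969.

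[10] J. F. Adams: Vector fields on spheres. Ann. of Math. *75* (1962), 603–632.
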